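# Lipschitz Completion of Incomplete Data and a Sharp Intrinsic-Dimension Helly Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** A record with missing entries can be represented by the convex set of its possible completions. When the records are indexed by times, locations or the nodes of a network, one wants to choose a point in each set so that the choice has the least Lipschitz constant. We determine how well this constant can be certified by a bounded number of records. Let the sets have dimension at most $\Delta$ in a Hilbert space of dimension $d\le\infty$, let the index set be any finite metric space, and put $\kappa=\min\{\Delta+1,d\}$. We prove that for every $\varepsilon>0$ some subfamily of size $N(\Delta,\varepsilon)$ determines the optimum within a factor $\sqrt\kappa+\varepsilon$. No bounded size achieves a factor below $\sqrt\kappa$, even for time series with missing entries. This identifies the optimal constant, as the finiteness number grows, in the Fefferman–Shvartsman finiteness principle for Hilbert spaces. The corresponding constant is $d^{1/p}$ in $\ell_p^d$ for $1\le p\le2$, and its largest value over all $d$-dimensional norms is $d$. The main tool is a new version of the Steiner point, which tolerates errors in the support function proportional to the width in each direction.

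**Keywords** Incomplete data · Helly theorem · Core set · Lipschitz selection · Finiteness principle · Steiner point

## 1 Introduction

Gao, Langberg and Schulman [8] proposed a geometric treatment of missing data. An incomplete record is a convex set whose dimension $\Delta$, the number of unknown features, is typically far below the total number $d$ of features. They sought the least radius $r(\mathcal L)$ of a ball meeting all members of a family $\mathcal L$ of such sets. They proved that $\Delta+2$ of the sets determine this radius within a factor 2, and that $O(\Delta^4/\varepsilon)$ sets determine it within $1+\varepsilon$. So when the data fit badly, a few records are responsible, and their number is governed by the intrinsic dimension.

A single center cannot describe data that vary. Sensor readings are ordered in time, weather stations have positions, and in such cases it is the nearby records that should resemble each other. Let $(M,\rho)$ be a finite metric space, and let $\mathcal L=\{L_x\}_{x\in M}$ be a family of nonempty convex sets. A *completion* is a map $f$ with $f(x)\in L_x$ for all $x$. The *minimum stretch* of $\mathcal L$ is

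$$\lambda(\mathcal L)=\inf_f\ \max_{x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)},$$

where $f$ ranges over completions. If all distances equal 1, then $r(\mathcal L)\le\lambda(\mathcal L)\le2r(\mathcal L)$, and we are back at the problem of [8] up to a factor 2.

Call a subfamily $\mathcal L'$, with the induced metric, an *$\alpha$-core set* if $\lambda(\mathcal L)\le\alpha\lambda(\mathcal L')$. For which $\alpha$ do core sets of bounded size exist? Fefferman and Shvartsman [7], proving a conjecture of Brudnyi and Shvartsman, showed that they exist for some unspecified $\alpha=\gamma(\Delta)$. The results of [8] suggest that larger core sets might bring $\alpha$ down to $1+\varepsilon$. We show that there is instead a threshold, and we find it in every dimension.

**Theorem 1.1** (Sharp intrinsic-dimension Helly theorem) *For every $\Delta\ge0$ and $\varepsilon>0$ there is an integer $N=N(\Delta,\varepsilon)$ with the following property. Let $\mathcal L$ be a family of nonempty convex sets of dimension at most $\Delta$ in a Hilbert space of dimension $1\le d\le\infty$, indexed by a finite metric space. Put $\kappa=\min\{\Delta+1,d\}$. Then some $\mathcal L'\subseteq\mathcal L$ with $|\mathcal L'|\le N$ satisfies*

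$$\lambda(\mathcal L)\le(\sqrt\kappa+\varepsilon)\,\lambda(\mathcal L').$$

**Theorem 1.2** (Optimality) *For all $\Delta\ge0$, $d\ge1$, $N\ge1$ and $\varepsilon>0$ there is a finite family $\mathcal L$ of axis-parallel flats of dimension at most $\Delta$ in $\mathbb R^d$, indexed by consecutive integers, such that $\lambda(\mathcal L)\ge\sqrt\kappa$, while $\lambda(\mathcal L')\le1+\varepsilon$ for every subfamily of size at most $N$.*

For lines in dimension $d\ge2$, for instance, the threshold is $\sqrt2$. The two theorems say that arbitrary convex sets over an arbitrary metric space behave no worse than a time series with missing entries. The Euclidean result also settles the worst case over all norms.

**Theorem 1.3** (Other norms) *Let stretch be measured in an arbitrary norm on $\mathbb R^d$. Every finite family of nonempty convex sets has a $(d+\varepsilon)$-core set whose size is bounded in terms of $d$ and $\varepsilon$. For the $\ell_p$ norm, $1\le p\le2$, the factor can be taken to be $d^{1/p}+\varepsilon$. Neither $d$ nor $d^{1/p}$ can be replaced by a smaller number.*

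Two separate effects each cost a factor of order $\sqrt\kappa$. First, different directions may be constrained at different scales, and a small subfamily cannot see that they compete. This is the mechanism of Theorem 1.2. Second, even if the sets move in a Lipschitz manner, a point must still be chosen from each, and the best rule for doing so in $\mathbb R^d$ has Lipschitz constant of order $\sqrt d$ [13]. The proof in [7] first constructs a Lipschitz family of subsets and then applies such a rule. Multiplying worst-case bounds for these two steps cannot give less than order $\kappa$.

We show that the two losses can be paid together. An averaging argument produces subsets that are almost 1-Lipschitz, apart from an error in each direction which is a tiny fraction of the width in that direction. We then choose a point one block of directions at a time, from the widest block to the thinnest. A block of dimension $j$ costs $\sqrt j$, the directions of width zero together cost 1, and the motions in different blocks are orthogonal. The squares therefore add up to at most $\kappa$.

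The proof uses the theorem of [7] as a black box; its constant affects only $N$. The resulting $N$ is very large, and we do not estimate it. In particular, we do not determine the best factor for core sets of a prescribed size.

### 1.1 Related Work

Core sets of dimension-independent size for enclosing balls of points are due to Bădoiu, Har-Peled and Indyk [1], and [8] extended them to low-dimensional convex sets. Later work on incomplete data has treated clustering with several centers [4, 11]. Minimizing a Lipschitz constant is also a standard way to infer missing values on a graph [10].

In analysis, completions of bounded stretch are called Lipschitz selections, and Helly-type theorems for them are called finiteness principles. Shvartsman proved such a principle for flats in Hilbert space [15], and Fefferman, Israel and Luli proved one for Euclidean domains [5]. The closest result to ours is the general theorem of [7]. It holds in every Banach space, and it has the optimal number $2^\kappa$ of sets, but it leaves the factor unspecified. Explicit constants are known for segments and for planar sets [17]. In the Euclidean case, that paper constructs subsets that are respectively 10-Lipschitz and 38-Lipschitz in the Hausdorff distance. To our knowledge, the optimal factor has not previously been determined for any $\kappa\ge2$.

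For the related Whitney extension problem, Fefferman and Klartag [6] showed that the factor need not tend to 1 as the number of points grows. Carruth, Frei-Pearson and Israel [2] study its dependence on the dimension.

Several of our ingredients are borrowed. The nested sets $\Gamma_i$ of Sect. 3, and the use of Helly's theorem to relate them, follow [5, 7]. Our regularizations use McShane's formula [12]. The Steiner point and its Lipschitz property are classical [13, 14]. Shvartsman's Steiner-type point for Banach spaces [16] is also constructed by induction on the dimension. The new steps are the averaging with errors relative to width, and a selection rule that absorbs these errors with an arbitrarily small loss.

### 1.2 Organization

Section 2 fixes notation. Section 3 derives Theorem 1.1 from a selection rule, which is constructed in Sect. 4. Section 5 proves Theorems 1.2 and 1.3. Two technical lemmas are proved in the appendices.

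## 2 Preliminaries, Definitions, and Notation

Throughout, $X$ is a finite-dimensional Euclidean space, $B$ is its unit ball, and $B_V=B\cap V$ for a subspace $V$. A *body* is a nonempty compact convex set, possibly with empty interior. Its *direction space* is the linear subspace parallel to its affine hull. The support function and the width of a body $K$ are

$$h_K(u)=\max_{a\in K}\langle a,u\rangle,\qquad w_K(u)=h_K(u)+h_K(-u).$$

We write $r(K)$ for the circumradius, so $w_K(u)\le2r(K)|u|$. The Hausdorff distance is $d_H(K,K')=\max_{|u|\le1}|h_K(u)-h_{K'}(u)|$.

We use the following case of [7, Theorem 1.2].

**Theorem 2.1** (Fefferman–Shvartsman) *For each $\Delta$ there is $\gamma=\gamma(\Delta)\ge1$ with the following property. Consider bodies of dimension at most $\Delta$ in $X$, indexed by a metric space, and let $\sigma>0$. If every subfamily of size at most $2^{\Delta+1}$ has a $\sigma$-Lipschitz completion, then the whole family has a $\gamma\sigma$-Lipschitz completion.*

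**Definition 2.2** Let $g$ be a standard Gaussian vector in $X$. The *Steiner point* $s(K)$ and the symmetric operator $T(K)$ are

$$s(K)=\mathbb E[h_K(g)\,g],\qquad T(K)=\mathbb E[h_K(g)\,(g\otimes g-I)].$$

Both commute with orthogonal maps and positive dilations. Translating $K$ translates $s(K)$ and leaves $T(K)$ unchanged. If $K$ lies in a subspace, both may be computed in that subspace, with $T(K)$ extended by zero. The next lemma is proved in Appendix A.

**Lemma 2.3** *Let $K,K'\subset X$ be bodies of dimension at most $m$.*

1. *The point $s(K)$ is in the relative interior of $K$. The operator $T(K)$ is positive definite on the direction space of $K$ and vanishes on its orthogonal complement.*
2. $|s(K)-s(K')|\le\sqrt{\min\{m+1,\dim X\}}\;d_H(K,K')$.
3. $\|T(K)-T(K')\|\le2\sqrt{m+1}\;d_H(K,K')$, *in the operator norm.*

**Definition 2.4** A *$\xi$-pair* in $X$ is a pair $P=(K,H)$, where $K$ is a body and $H:X\to\mathbb R$ is continuous and positively homogeneous, with

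$$h_K\le H\le h_K+\xi w_K.$$

The function $H$ need not be convex. The dimension of $P$ is that of $K$. Two pairs in $X$ are *$(\delta,A)$-close* if

$$|H(u)-H'(u)|\le\delta|u|\ \text{ for all }u,\qquad d_H(K,K')\le A\delta.$$

A surjective isometry $a\mapsto Ra+b$ between Euclidean spaces sends $(K,H)$ to the pair $(RK+b,\ u\mapsto H(R^{-1}u)+\langle b,u\rangle)$.

Directly from the definition, $(\delta,A)$-close $\xi$-pairs also satisfy

$$d_H(K,K')\le\delta+2\xi\max\{r(K),r(K')\}.\tag{1}$$

## 3 Sharp Intrinsic-Dimension Helly Theorem

The proof of Theorem 1.1 rests on the following selection rule, whose Lipschitz constant does not depend on $A$.

**Theorem 3.1** (Robust Steiner point) *Let $m\ge0$, $A\ge1$ and $\eta>0$. There are $\xi>0$ and a rule $S$ that assigns a point $S(P)\in K$ to every $\xi$-pair $P=(K,H)$ of dimension at most $m$, in every finite-dimensional Euclidean space, with the following properties. The rule commutes with surjective isometries, and any two $(\delta,A)$-close pairs in a space $X$ satisfy*

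$$|S(P)-S(P')|\le\Big(\sqrt{\min\{m+1,\dim X\}}+\eta\Big)\delta.$$

We prove this in Sect. 4. The pairs to which we apply it come from the next lemma. It is important that $\gamma$ stays fixed as $\xi$ tends to zero.

**Lemma 3.2** *For all $\Delta\ge0$, $\sigma>1$ and $\xi>0$ there is an $N$ with the following property. Let $\{L_x\}_{x\in M}$ be bodies of dimension at most $\Delta$ in $X$, indexed by a finite metric space. Suppose that every subfamily of size at most $N$ has a 1-Lipschitz completion. Then there are $\xi$-pairs $P_x=(K_x,H_x)$ with $K_x\subseteq L_x$ such that $P_x$ and $P_y$ are $(\sigma\rho(x,y),\gamma(\Delta))$-close for all $x,y$.*

*Proof* Write $\gamma=\gamma(\Delta)$ and $k=2^{\Delta+1}$. Define

$$n_0=0,\quad n_{i+1}=k+(k\Delta+1)n_i,\quad \theta=\frac{\sigma-1}{\gamma\sigma},\quad p=\Big\lceil\frac1{\theta\xi}\Big\rceil,\quad N=(\Delta+1)n_{2p+1}+1.$$

*Step I: A chain of Lipschitz families.* Let $\Gamma_i(x)$ be the set of $a\in L_x$ such that, for every $Y\subseteq M$ with $|Y|\le n_i$, some $\sigma$-Lipschitz completion on $Y\cup\{x\}$ takes the value $a$ at $x$. These sets are compact and convex, and they decrease with $i$. We claim:

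$(*)$ If $a\in\Gamma_{i+1}(x)$ and $|Z|\le k$, there is a $\sigma$-Lipschitz map $f$ on $Z\cup\{x\}$ with $f(x)=a$ and $f(z)\in\Gamma_i(z)$ for all $z\in Z$.

The completions on $Z\cup\{x\}$ with $f(x)=a$ form a convex set of dimension at most $k\Delta$. For each $Y$ with $|Y|\le n_i$, those that extend to a $\sigma$-Lipschitz completion on $Y\cup Z\cup\{x\}$ form a convex subset. Any $k\Delta+1$ of these subsets meet, by the choice of $n_{i+1}$. Helly's theorem gives an $f$ in all of them, which proves $(*)$.

Let $G_i(x)$ be the set of values at $x$ of all $\gamma\sigma$-Lipschitz completions of $\{\Gamma_{2i}(y)\}_{y\in M}$. It is compact and convex. By $(*)$, Theorem 2.1 applies to this family with the set at $x$ replaced by any one point of $\Gamma_{2i+1}(x)$. Hence

$$\Gamma_{2i+1}(x)\subseteq G_i(x)\subseteq\Gamma_{2i}(x).\tag{2}$$

The definition of $G_i$ gives the first inclusion below. The second follows from (2) and from $(*)$ with $Z=\{y\}$:

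$$G_i(x)\subseteq G_i(y)+\gamma\sigma\rho(x,y)B,\qquad G_{i+1}(x)\subseteq G_i(y)+\sigma\rho(x,y)B.\tag{3}$$

*Step II: The chain shrinks by a bounded factor.* Fix $x$. For $|Y|\le n_{2p+1}$, the values at $x$ of the 1-Lipschitz completions on $Y\cup\{x\}$ form a convex subset of $L_x$. Any $\Delta+1$ of these subsets meet, by the choice of $N$. By Helly's theorem they have a common point $a_x$.

A combination of a 1-Lipschitz completion and a $\gamma\sigma$-Lipschitz completion, with weights $1-\theta$ and $\theta$, is a $\sigma$-Lipschitz completion. Therefore

$$(1-\theta)a_x+\theta G_0(x)\subseteq\Gamma_{2p+1}(x)\subseteq G_p(x).$$

Also $a_x\in\Gamma_{2p+1}(x)$. Thus $G_0(x)\supseteq\dots\supseteq G_p(x)$ are nonempty, and $w_{G_p(x)}\ge\theta\,w_{G_0(x)}$.

*Step III: Averaging.* Let $K_x=\frac1p\sum_{i=1}^pG_i(x)$, a Minkowski average. Then $G_p(x)\subseteq K_x\subseteq L_x$, and $d_H(K_x,K_y)\le\gamma\sigma\rho(x,y)$ by (3). Summing the second inclusion of (3) gives

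$$h_{K_x}(u)\le h_{K_y}(u)+\sigma\rho(x,y)|u|+\frac{h_{G_0(y)}(u)-h_{G_p(y)}(u)}p.$$

By Step II, the last term is at most $w_{G_0(y)}(u)/p\le\xi w_{K_y}(u)$. Define

$$H_x(u)=\min_{y\in M}\big[h_{K_y}(u)+\xi w_{K_y}(u)+\sigma\rho(x,y)|u|\big].$$

We have just shown that $H_x\ge h_{K_x}$. The choice $y=x$ gives $H_x\le h_{K_x}+\xi w_{K_x}$. The triangle inequality gives $|H_x(u)-H_y(u)|\le\sigma\rho(x,y)|u|$. □

*Proof of Theorem 1.1* Choose $\eta>0$ so that $(\sqrt k+\eta)(1+\eta)\le\sqrt k+\varepsilon$ for $0\le k\le\Delta+1$. Take $\xi$ and $S$ from Theorem 3.1 with $m=\Delta$ and $A=\gamma(\Delta)$. Then take $N$ from Lemma 3.2 with $\sigma=1+\eta$.

Let $\mathcal L'$ maximize $\lambda$ among subfamilies of size at most $N$, and let $\mu>\lambda(\mathcal L')$. Fix a $\mu$-Lipschitz completion of each such subfamily, and replace $L_x$ by the convex hull of the finitely many values chosen at $x$. The new sets are bodies in a finite-dimensional subspace $X$.

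Lemma 3.2, for the metric $\mu\rho$, supplies pairs $P_x$. The map $x\mapsto S(P_x)$ is a completion with stretch at most $(\sqrt\kappa+\eta)(1+\eta)\mu$. Now let $\mu$ decrease to $\lambda(\mathcal L')$. □

In the language of [7], the result reads as follows.

**Corollary 3.3** *Consider nonempty compact convex sets of dimension at most $\Delta$ in a Hilbert space, indexed by an arbitrary metric space. If every subfamily of size at most $N(\Delta,\varepsilon)$ has a 1-Lipschitz selection, then the whole family has a $(\sqrt\kappa+\varepsilon)$-Lipschitz selection.*

*Proof* Each constraint $|f(x)-f(y)|\le(\sqrt\kappa+\varepsilon)\rho(x,y)$ defines a closed subset of the compact space $\prod_xL_x$. For finitely many compact sets the infimum defining $\lambda$ is attained. So by Theorem 1.1 these closed subsets have the finite intersection property. □

## 4 A Robust Steiner Point

The obvious candidate for Theorem 3.1 is $\mathbb E[H(g)g]$. It can miss a thin body, because the errors in the long directions displace it in the thin ones. We therefore separate the directions according to their widths.

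**Definition 4.1** For a body $K$, let $\omega_i(K)$ be the least $t$ such that $K$ lies within distance $t$ of a flat of dimension at most $i$. Thus $\omega_0(K)=r(K)$. If $r(K)>0$, put $q_i(K)=\omega_i(K)/r(K)$. We say that $K$ has a *$(j,\alpha,\beta)$-gap* if

$$r(K)>0,\qquad q_{j-1}(K)\ge\alpha,\qquad q_j(K)\le\beta^2.$$

Each $\omega_i$ is 1-Lipschitz for $d_H$, and $0\le q_i\le1$. It follows that

$$|q_i(K)-q_i(K')|\le\frac{2\,d_H(K,K')}{\max\{r(K),r(K')\}}.\tag{4}$$

The following lemma treats bodies with a gap at a given position. Its proof appears in Appendix B.

**Lemma 4.2** *Assume Theorem 3.1 for all dimensions smaller than $m$. Let $1\le j\le m$, $0<\alpha\le1$ and $A\ge1$. There is $C=C(m,\alpha,A)\ge1$ such that the following holds for every sufficiently small $\beta>0$. For some $0<\xi\le\beta^4$ there is a rule $S_j$, commuting with surjective isometries and defined on the $\xi$-pairs of dimension at most $m$ whose bodies have a $(j,\alpha,\beta)$-gap, such that:*

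*(a) $S_j(P)\in K$ and $|S_j(P)-s(K)|\le C(q_j(K)+\beta^4)\,r(K)$;*

*(b) if $P,P'$ are $(\delta,A)$-close in $X$, then $|S_j(P)-S_j(P')|\le\big(\sqrt{\min\{m+1,\dim X\}}+C\beta\big)\delta$.*

We combine these rules by cutting at the first gap, using random thresholds. Part (a) bounds the jump when the position of the cut changes, and a wide range of thresholds makes such changes unlikely.

*Proof of Theorem 3.1* We use induction on $m$. If $K$ is a single point, then $H=h_K$, and we let $S(P)$ be that point. This settles $m=0$. Let $m\ge1$, and write $\kappa=\min\{m+1,\dim X\}$.

*Step I: The rule.* Put $\beta_0=1$. For $j=1,\dots,m$ in turn, set

$$\alpha_j=\beta_{j-1}^4,\qquad C_j=C(m,\alpha_j,A),\qquad D_j=2C_j+2+2\sqrt{m+1},$$

and choose $0<\beta_j<\beta_{j-1}$ so small that Lemma 4.2 applies and

$$C_j\beta_j^2\le\beta_{j-1}^4,\qquad \frac{AD_j}{\ln(1/\beta_j)}\le\frac\eta{2m}.\tag{5}$$

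In particular $AD_j\beta_j\le\eta/2$. Let $S_j$ be the rule for $(j,\alpha_j,\beta_j)$, and let $\xi$ be the least of the $m$ tolerances given by the lemma.

Choose $\tau_j\in[\beta_j^4,\beta_j^2]$ at random with density $1/(2\tau\ln(1/\beta_j))$, independently for each $j$. When $r(K)>0$, let $J=J(K)$ be the least $j\ge1$ with $q_j(K)\le\tau_j$. It exists because $q_m(K)=0$. Minimality of $J$, together with $q_0=1$, shows that $K$ has a $(J,\alpha_J,\beta_J)$-gap. Define

$$S(P)=\mathbb E\,S_J(P).$$

This is a convex combination of points of $K$, and it commutes with surjective isometries. By Lemma 4.2(a),

$$|S_J(P)-s(K)|\le2C_J\tau_J\,r(K).\tag{6}$$

*Step II: The Lipschitz bound.* Let $P,P'$ be $(\delta,A)$-close, and put $\bar r=\max\{r(K),r(K')\}$. Lemma 2.3 and (1) give

$$|s(K)-s(K')|\le\sqrt\kappa\,\delta+2\sqrt{m+1}\,\xi\bar r.\tag{7}$$

If one of the bodies is a point, then $\bar r\le A\delta$. In this case (6) and (7) give

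$$|S(P)-S(P')|\le\sqrt\kappa\,\delta+\max_jD_j\beta_j^2A\delta\le(\sqrt\kappa+\eta)\delta.$$

Otherwise use the same thresholds for both bodies, and put $J'=J(K')$. When $J=J'$, Lemma 4.2(b) gives $|S_J(P)-S_{J'}(P')|\le(\sqrt\kappa+\eta/2)\delta$.

Suppose that $J\ne J'$, and let $i=\min\{J,J'\}$. Then $\tau_i$ lies between $q_i(K)$ and $q_i(K')$; call this event $E_i$. We have $\xi\le\tau_i$, and (5) gives $C_j\tau_j\le\tau_i$ for all $j>i$. Hence (6) and (7) yield

$$|S_J(P)-S_{J'}(P')|\le\sqrt\kappa\,\delta+D_i\tau_i\bar r.$$

By the choice of density, (4) and (5),

$$\mathbb E\big[D_i\tau_i\bar r\,\mathbf 1_{E_i}\big]\le\frac{D_i\bar r\,|q_i(K)-q_i(K')|}{2\ln(1/\beta_i)}\le\frac{AD_i\delta}{\ln(1/\beta_i)}\le\frac{\eta\delta}{2m}.$$

Summing over $i$ and combining the two cases, we obtain $|S(P)-S(P')|\le(\sqrt\kappa+\eta)\delta$. □

## 5 Optimality and Other Norms

*Proof of Theorem 1.2* We work in $\mathbb R^\kappa$, with coordinates numbered $0,\dots,\kappa-1$, and set any remaining coordinates of $\mathbb R^d$ to zero. We treat all $\ell_p$ norms at once.

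Let $Q>2N+1$ be an integer, and let $M=\{0,1,\dots,Q^{\kappa-1}\}$ with $\rho(x,y)=|x-y|$. At time $x$, coordinate $i$ is observed exactly when $Q^i$ divides $x$. Its value is $0$ if $x/Q^i$ is even, and $Q^i$ if $x/Q^i$ is odd. Let $L_x$ be the flat of points that agree with the observations at time $x$. Coordinate 0 is always observed, so $\dim L_x\le\kappa-1\le\Delta$.

In any completion $f$, each coordinate has total variation at least $Q^{\kappa-1}$. So one of the $Q^{\kappa-1}$ unit steps has $\|f(x+1)-f(x)\|_1\ge\kappa$. By Hölder's inequality, the stretch in $\ell_p$ is at least $\kappa^{1/p}$.

Now let $Y\subseteq M$ have at most $N$ elements. We construct a path $f:[0,Q^{\kappa-1}]\to\mathbb R^\kappa$ that completes $Y$ and moves one coordinate at a time. At each multiple of $Q^i$, give $f_i$ its observed value if that time is in $Y$, and the value 0 otherwise. Among the intervals between consecutive multiples, at most $2N$ have different values at their two ends, and the difference is then $Q^i$. Let $U_i$ be the union of these intervals.

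The set $W_i=U_0\cup\dots\cup U_{i-1}$ has length at most $2NQ^i/(Q-1)$. On each interval of $U_i$, let $f_i$ make its required change at constant speed during the times outside $W_i$. At all other times let $f_i$ rest. At almost every time at most one coordinate moves, with speed at most $(1-2N/(Q-1))^{-1}$. For large $Q$ this is at most $1+\varepsilon$, and it bounds the stretch in every $\ell_p$ norm. The case $p=2$ is the theorem. □

*Proof of Theorem 1.3* Suppose that $|a|\le\|a\|\le D|a|$ for a Euclidean norm $|\cdot|$. Then an $\alpha$-core set for $|\cdot|$ is a $D\alpha$-core set for $\|\cdot\|$. By John's theorem [9] we may always take $D=\sqrt d$. For $\ell_p$ with $1\le p\le2$ we may take $D=d^{1/p-1/2}$. Theorem 1.1, with $\Delta=d$ and error $\varepsilon/\sqrt d$, gives the upper bounds.

The preceding example with $\kappa=d$ shows that $d^{1/p}$ is optimal for $\ell_p^d$. The case $p=1$ shows that $d$ is optimal over all norms. □

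Two questions remain open here: how large $N(\Delta,\varepsilon)$ must be, and what the threshold is for $\Delta$-dimensional sets in Banach spaces of unrestricted dimension.

## Appendix A: Lemma 2.3

*Proof of part 1.* Gaussian integration by parts gives $s(K)=\mathbb E\nabla h_K(g)$. Almost surely $\nabla h_K(g)$ is the unique maximizer of $\langle\cdot,g\rangle$ on $K$. If the mean lay in a proper face, then almost all these maximizers would lie in that face. The face would then have the same support function as $K$, which is impossible.

After a translation, $K$ lies in its direction space, so $T(K)$ vanishes on the orthogonal complement. Let $e$ be a unit vector in the direction space. For fixed $z\perp e$, the function $\varphi(t)=h_K(z+te)$ is convex, and its slopes at $\pm\infty$ differ by $w_K(e)>0$. For a standard normal $t$, the quantity $\mathbb E[\varphi(t)(t^2-1)]$ is the integral of the normal density against the nonzero positive measure $\varphi''$. It is therefore positive. Averaging over $z$ gives $\langle e,T(K)e\rangle>0$.

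*Proof of part 2.* Put $\delta=d_H(K,K')$ and $\kappa=\min\{m+1,\dim X\}$. Let $e$ be a unit vector. Let $E$ be the span of $e$ and the direction space of $K$, so $\dim E\le\kappa$, and let $g_E$ be the projection of $g$ on $E$.

For any $a\in K$ we have $h_K(g)=h_K(g_E)+\langle a,g-g_E\rangle$. Thus $\mathbb E[h_K(g)\mid g_E]=h_K(g_E)$, while Jensen's inequality gives $\mathbb E[h_{K'}(g)\mid g_E]\ge h_{K'}(g_E)$. Since $\langle g,e\rangle$ depends only on $g_E$,

$$\mathbb E\big[\langle g,e\rangle_+(h_K-h_{K'})(g)\big]\le\delta\,\mathbb E\big[\langle g,e\rangle_+|g_E|\big]=\tfrac\delta2\,\mathbb E\big[|\langle g,e\rangle|\,|g_E|\big]\le\tfrac\delta2\sqrt\kappa.$$

Exchanging the bodies and replacing $e$ by $-e$ gives the same bound for $\mathbb E[\langle g,e\rangle_-(h_{K'}-h_K)(g)]$. The sum of the two expectations is $\langle e,s(K)-s(K')\rangle$.

*Proof of part 3.* After a common translation, both bodies lie in a subspace of dimension at most $2m+1$, and we compute there. For a unit vector $e$,

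$$|\langle e,(T(K)-T(K'))e\rangle|\le\delta\,\mathbb E\big[|g|\,|\langle g,e\rangle^2-1|\big]\le\delta\sqrt{2(2m+1)}.\qquad\square$$

## Appendix B: Lemma 4.2

In this appendix, the constant $c>0$ and all constants in $O(\cdot)$ depend only on $m,\alpha,A$. In particular, they do not depend on $\beta$ or $\dim X$. We take $\beta$ small in terms of these constants, and $\xi\le\beta^4$.

Steps I–III define the rule for a pair $P=(K,H)$ with a $(j,\alpha,\beta)$-gap. We translate so that $s(K)=0$, and translate back at the end. Write $r=r(K)$ and $q=q_j(K)\le\beta^2$. Then $K\subseteq2rB$.

*Step I: The wide directions.* Let $\bar K$ be the orthogonal projection of $K$ on a flat attaining $\omega_j(K)$. Then $d_H(K,\bar K)\le qr$, so $\omega_{j-1}(\bar K)\ge\alpha r/2$. In particular, the direction space $\bar V$ of $\bar K$ has dimension exactly $j$.

The bodies in $\mathbb R^j$ with Steiner point 0, circumradius at most 1, and $\omega_{j-1}\ge\alpha/2$ form a compact family. On this family, the least eigenvalue of $T$ and the distance from 0 to the boundary are continuous, and they are positive by Lemma 2.3. Hence, for some $c>0$,

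$$T(\bar K)\ge2cr\,I\ \text{ on }\bar V,\qquad \bar K\supseteq s(\bar K)+2cr\,B_{\bar V}.$$

Both $|s(\bar K)|$ and $\|T(K)-T(\bar K)\|$ are $O(qr)$. So $T(K)$ has $j$ eigenvalues that are at least $cr$, and the others are $O(qr)$.

Let $V$ be the span of the eigenvectors for these $j$ eigenvalues, and let $\Pi$ be the orthogonal projection on $V$. The Davis–Kahan theorem [3] bounds the change in such a spectral projection by a constant times the norm of the perturbation divided by the spectral gap. Thus $\Pi$ is within $O(q)$ of the projection on $\bar V$. Comparing $K$ with $\bar K$, we get $h_K(v)\ge2cr-O(qr)$ for unit vectors $v\in V$, and

$$|a-\Pi a|=O(qr)\ \ (a\in K),\qquad \Pi K\supseteq cr\,B_V.\tag{8}$$

*Step II: Choosing the wide coordinates.* Define a norm $\nu$ and a regularization of $H$ by

$$\nu(z)=4r|\Pi z|+\beta r|z|,\qquad \hat H(u)=\min_{z\in X}\,[H(u+z)+\nu(z)].$$

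By (8), $|\langle a,z\rangle|\le\nu(z)/2$ for $a\in K$. So the expression being minimized is at least $h_K(u)+\nu(z)/2$. At $z=0$ it is at most $h_K(u)+2\xi r|u|$. The minimum is therefore attained, and

$$h_K\le\hat H\le H,\qquad |z|\le4\beta^3|u|\ \text{ for every minimizer }z.\tag{9}$$

The function $\hat H$ is positively homogeneous and 1-Lipschitz for $\nu$. In particular, it is $\beta r$-Lipschitz in directions orthogonal to $V$.

With $g$ a standard Gaussian vector in $V$, put

$$t=\mathbb E[\hat H(g)\,g]\in V.$$

By (9), $t$ is within $O(\xi r)$ of $s(\Pi K)$. By (8) and Lemma 2.3, $|s(\Pi K)|=O(qr)$. Hence

$$|t|=O((q+\beta^4)r)=O(\beta^2r),\qquad \Pi K-t\supseteq\tfrac12cr\,B_V.\tag{10}$$

*Step III: Passing to a fiber.* Let $K_1=(K-t)\cap V^\perp$. By (10) it is nonempty, and $\dim K_1\le m-j$. For $u\in V^\perp$, the minimax theorem gives the first formula below, and the second is a definition:

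$$h_{K_1}(u)=\min_{v\in V}\,[h_K(u+v)-\langle v,t\rangle],\qquad H_1(u)=\min_{v\in V}\,[\hat H(u+v)-\langle v,t\rangle].\tag{11}$$

By (8)–(10), both bracketed expressions are at least $\frac12cr|v|-O(\beta^2r)|u|$. At $v=0$ both are $O(\beta^2r)|u|$. So the minima are attained, and all minimizers satisfy

$$|v|=O(\beta^2)|u|.\tag{12}$$

We claim that $P_1=(K_1,H_1)$ is an $O(\xi)$-pair in $V^\perp$. The function $H_1$ is Lipschitz and positively homogeneous, and $H_1\ge h_{K_1}$. Let $v$ attain the first minimum in (11), and put $\tilde u=u+v$. Then

$$H_1(u)\le h_{K_1}(u)+\xi w_K(\tilde u).$$

To bound this width, write $h=h_{K_1}(u)=h_{K-t}(\tilde u)$ and $\theta=c/6$. Let $a\in K-t$. Since $|\Pi a|\le3r$, (10) provides $a^*\in K-t$ with $\Pi a^*=-\theta\Pi a$. The point $(\theta a+a^*)/(1+\theta)$ lies in $K_1$, and $\langle\tilde u,a^*\rangle\le h$. Therefore

$$\theta\langle\tilde u,a\rangle+h\ge(1+\theta)\,(h-w_{K_1}(u)).$$

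This gives $w_K(\tilde u)\le(1+1/\theta)\,w_{K_1}(u)$, which proves the claim.

Let $S^*$ be the rule of Theorem 3.1 for the parameters $(m-j,\,2A,\,\beta)$. Choose $\xi\le\beta^4$ small enough that $S^*$ applies to every pair $P_1$ obtained in this way. Put

$$y=S^*(P_1),\qquad S_j(P)=t+y\in K.$$

The construction commutes with surjective isometries. By (8), $|y|=O(qr)$, and together with (10) this proves part (a).

*Step IV: Comparing two pairs.* Let $P,P'$ be $(\delta,A)$-close. Primes denote the objects built from $P'$. Note that $|r-r'|\le A\delta$.

Suppose first that $\delta\ge\beta r$. Then $r,r'=O(\delta/\beta)$. By part (a), the two selected points are within $O(\beta\delta)$ of the respective Steiner points. Part (b) then follows from (1) and Lemma 2.3.

Assume from now on that $\delta<\beta r$, so that $r/2\le r'\le2r$. Let $b=s(K')-s(K)$; then $|b|=O(\delta)$. Translate each pair so that its Steiner point is 0. Closeness now reads

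$$|H'(u)+\langle b,u\rangle-H(u)|\le\delta|u|,\qquad |h_{K'}(u)+\langle b,u\rangle-h_K(u)|\le A\delta|u|,\tag{13}$$

and the vector to be bounded is $b+t'+y'-t-y$.

Lemma 2.3 and the spectral gap of Step I give $\|\Pi-\Pi'\|=O(\delta/r)$. Let $R$ be the direct rotation from $V$ to $V'$ [3], that is, the orthogonal map that turns $V$ onto $V'$ through their principal angles. These angles are $O(\delta/r)$, and their cosines are $1-O(\delta^2/r^2)$. Thus

$$\|R-I\|=O(\delta/r),\qquad |\Pi(Rv-v)|=O(\delta^2/r^2)|v|\ \ (v\in V).\tag{14}$$

We also have $|\nu'(z)-\nu(z)|=O(\delta)|z|$. Use a minimizer $z$ for $\hat H(u)$ as a competitor for $\hat H'(u)$. By (13),

$$\hat H'(u)+\langle b,u\rangle\le\hat H(u)+\delta|u+z|+O(\delta)|z|.$$

By (9), and the same argument with the pairs exchanged,

$$|\hat H'(u)+\langle b,u\rangle-\hat H(u)|\le(1+O(\beta))\,\delta|u|.\tag{15}$$

*Step V: Motion in the wide directions.* For $g\in V$, (14) gives

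$$|\hat H(Rg)-\hat H(g)|\le\nu(Rg-g)=O(\delta^2/r+\beta\delta)|g|=O(\beta\delta)|g|.$$

If $g$ is standard Gaussian in $V$, then $Rg$ is standard Gaussian in $V'$. Hence

$$t'+\Pi'b-Rt=\mathbb E\Big[\big(\hat H'(Rg)+\langle b,Rg\rangle-\hat H(g)\big)\,Rg\Big].$$

By (15) and the preceding estimate, the scalar factor has absolute value at most $(1+O(\beta))\delta|g|$. For a unit vector $e$ we have $\mathbb E[|g|\,|\langle e,Rg\rangle|]\le\sqrt j$. So

$$|t'+\Pi'b-Rt|\le(1+O(\beta))\sqrt j\,\delta.\tag{16}$$

In particular, $|t'-t|=O(\delta)$.

*Step VI: Motion in the fiber.* Let $u\in V^\perp$ be a unit vector, and let $v$ be a minimizer for $H_1(u)$ in (11). Put $\tilde u=u+v$ and $v'=\Pi'\tilde u$. By (12), $|v|=O(\beta^2)$. Also $|v'-v|=|(\Pi'-\Pi)\tilde u|=O(\delta/r)$.

The vector $Ru+v'-\tilde u$ is orthogonal to $V'$ and has length $O(\delta/r)$. Since $\hat H'$ is $\beta r'$-Lipschitz in such directions,

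$$H_1'(Ru)\le\hat H'(Ru+v')-\langle v',t'\rangle\le\hat H'(\tilde u)-\langle v',t'\rangle+O(\beta\delta).$$

Furthermore,

$$\langle v',t'\rangle-\langle v,t\rangle=\langle v'-v,t'\rangle+\langle v,t'-t\rangle=O(\beta^2\delta),\qquad\langle b,Ru-\tilde u\rangle=O(\beta\delta).$$

Applying (15) at $\tilde u$, we conclude that

$$H_1'(Ru)+\langle b,Ru\rangle-H_1(u)\le(1+O(\beta))\delta.$$

Exchanging the pairs, with $R^{-1}$ and $-b$ in place of $R$ and $b$, bounds the absolute value of the left side.

The same computation applies to the first formula in (11). Indeed, $h_{K'}$ is also $\beta r'$-Lipschitz in directions orthogonal to $V'$, by (8), and the second inequality of (13) replaces (15). The result is

$$|h_{K_1'}(Ru)+\langle b,Ru\rangle-h_{K_1}(u)|\le(A+O(\beta))\delta\le2A\delta.$$

Put $b^\perp=b-\Pi'b$. We have shown that the pairs $P_1$ and $R^{-1}(P_1'+b^\perp)$ in $V^\perp$ are $(\delta_1,2A)$-close for some $\delta_1$ with $\delta\le\delta_1\le(1+O(\beta))\delta$. With $\kappa=\min\{m+1,\dim X\}$, we have $\min\{m-j+1,\dim V^\perp\}=\kappa-j$. Since $S^*$ commutes with surjective isometries,

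$$|y'+b^\perp-Ry|\le\big(\sqrt{\kappa-j}+O(\beta)\big)\delta.\tag{17}$$

Finally,

$$b+t'+y'-t-y=(t'+\Pi'b-Rt)+(y'+b^\perp-Ry)+(R-I)(t+y).$$

The first term lies in $V'$ and the second is orthogonal to $V'$. The third is $O(\beta^2\delta)$, by (14) and part (a). By (16), (17) and the Pythagorean theorem, the sum has length at most $(\sqrt\kappa+O(\beta))\delta$. This proves part (b). □
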